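# The Size of Exact Two-Layered Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many hidden nodes a two-layered perceptron with hard-limiting response may need in order to classify a subset of $\mathbb R^N$ exactly. For fixed $N\ge3$, the worst case over the classifiable subsets defined by $n$ hyperplanes with integer coefficients of size at most $n$ is $2^{\Theta(n^{N-1})}$. For growing $N$, there are classifiable subsets that need doubly exponentially many nodes with two layers and only polynomially many with three. We also show that deciding whether two layers suffice is EXPTIME-complete. Finally, we prove the conjecture of Zwietering, Aarts and Wessels on their decomposition algorithm.

*Key words:* exact classification, multi-layered perceptrons, number of hidden nodes, computational complexity

## 1 Introduction

A three-layered perceptron can classify any Boolean combination of $n$ half-spaces, and in fixed dimension it needs only polynomially many nodes to do so. Some of these subsets can also be classified with two layers. This raises two questions. How many nodes can it cost to drop a layer, and how hard is it to tell whether a layer can be dropped?

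Zwietering, Aarts and Wessels [17] give a necessary condition and a sufficient condition for two layers to be enough. The latter, their Theorem 2, covers the iterated differences $V_1\setminus(V_2\setminus(\cdots\setminus V_l))$ of pseudo-polyhedra, and uses one hidden node for each half-space in the decomposition. Gibson [6] characterizes the classifiable subsets of a compact part of the plane when the boundary lines have no multiple intersection point. Sweatman, Gibson and Mulgrew [15] continue this work in higher dimensions. Brightwell, Kenyon and Paugam-Moisy [3] treat multiple points and infinity locally, and exhibit a non-local obstruction, the critical cycle. Mayoraz [11] proves that recognizing the classifiable subsets is NP-hard. We know of no published bound on the number of nodes that holds for all classifiable subsets.

More recent work on network size concerns related problems. Khalife, Cheng and Basu [9] and Kong et al. [10] study the representation and approximation of functions by threshold networks. Eldan and Shamir [5] show that, for approximation, dropping a layer can cost a factor exponential in the dimension.

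We replace the sufficient condition of [17] by a node bound valid for every classifiable subset with rational data. We then show that its exponent has the right order in every fixed dimension $N\ge3$, and we determine the complexity of recognition.

Section 2 fixes notation and lists the known results we use. Sections 3.1 and 3.2 contain the upper and the lower bound, Section 3.3 treats recognition, and Section 3.4 settles Conjecture 1 of [17]. Section 4 discusses what remains open. The lemmas are proved in the appendix.

## 2 Preliminaries

Let $\Theta(s)=1$ for $s\ge0$ and $\Theta(s)=0$ otherwise. A *network sum* with $K$ nodes is a function $f=c_0+\sum_{i=1}^Kc_i\Theta\circ\ell_i$ with affine $\ell_i$. All weights are arbitrary reals. The corresponding two-layered perceptron (2-LP) classifies the set $\{f\ge0\}$.

As in [17], $C_2$ is the collection of these sets and $V^*$ is the complement of $V$. A *pseudo-polyhedron* is a finite intersection of open or closed half-spaces, and $U$ is the collection of finite unions of pseudo-polyhedra. We write $U(N,n,H)$ for the members of $U$ in $\mathbb R^N$ that can be defined with at most $n$ hyperplanes whose equations have integer coefficients in $[-H,H]$. The indicator of $X$ is $1_X$.

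A function $F$ *separates* $V$ on $X$ if, for some $\delta>0$, we have $F\ge\delta$ on $X\cap V$ and $F\le-\delta$ on $X\setminus V$. By default $X=\mathbb R^N$. A network sum takes finitely many values, so $V$ has a 2-LP with $K$ hidden nodes if and only if a network sum with $K$ nodes separates $V$. In particular, $C_2$ is closed under complements.

Since $2\Theta(s)=1+\operatorname{sgn}s+1[s=0]$, we can write every network sum as
$$f=b+\sum_i a_i\big(\operatorname{sgn}\ell_i+1[\ell_i=0]\big)\tag{1}$$
with non-constant $\ell_i$. For a point $p$ and an affine subspace $M$, put
$$c_f(p)=b+\sum_i a_i\operatorname{sgn}\ell_i(p),\qquad d_f(M)=\sum_{i:\ \ell_i|_M=0}a_i .$$
Thus $d_f(\mathbb R^N)=0$. If $p\in M$ and $x\in M-p$ is small and generic, the sign terms with $\ell_i(p)=0$ cancel in the following average:
$$\tfrac12\big(f(p+x)+f(p-x)\big)=c_f(p)+d_f(M).\tag{2}$$

Besides standard facts on polyhedra and linear programming [14], we use three known results.

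**Proposition 1** ([7, Section 3.4]) *Let $k\ge2$, let $da$ be the uniform probability measure on $S^{k-1}$, and let $Y$ be a spherical harmonic of odd degree $j$. Then $\int\operatorname{sgn}(a\cdot x)Y(a)\,da=\theta_jY(x)$ on $S^{k-1}$, where*
$$|\theta_j|=\int|a_1|\,da\prod_{i=1,3,\dots,j-2}\frac{i}{k+i}.$$

**Proposition 2** ([16]) *For every probability measure on $S^{k-1}$ and $0<\eta<1$, there is a list of $O(k\eta^{-2}\log(2k/\eta))$ points whose empirical measure is within $\eta$ of it on every open hemisphere.*

**Proposition 3** ([4]) *EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space.*

## 3 Main results

### 3.1 An upper bound on the number of hidden nodes

Let $V\in U(N,n,H)$ with $N\ge2$, and put
$$D=N+1,\qquad \nu=n+N+2,\qquad B=(2\nu H)^D.$$
Identify $\mathbb R^N$ with the hyperplane $x_0=1$ of $E=\mathbb R^D$, so that affine functions become linear forms. Let $\lambda_1,\dots,\lambda_{\nu-1}$ be the $n$ forms defining $V$ together with the $D$ coordinate forms. Membership in $V$ depends only on the sign vector $\sigma(x)=(\operatorname{sgn}\lambda_i(x))_i$.

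A *flat* is an intersection of kernels of some of the $\lambda_i$. There are at most $\nu^D$ flats, including $E$ and $\{0\}$. A *step* from a flat $M$ is a vector $r\notin M$ for which $M+\mathbb Rr$ is a flat. Steps are taken modulo $M$ and positive factors, so there are at most $2\nu^D\le B$ steps from $M$.

A *flag* is a sequence $r_1,\dots,r_k$, $k\ge1$, in which $r_j$ is a step from $M_{j-1}$, where $M_j=\operatorname{span}(r_1,\dots,r_j)$. The $i$-th entry of its sign vector is the first non-zero term of $\operatorname{sgn}\lambda_i(r_1),\dots,\operatorname{sgn}\lambda_i(r_k)$, or $0$ if there is none.

Our tool is a finite linear system $\mathcal S(V)$. It has an unknown $d(M)$ for each flat and an unknown $w(M,r)=-w(M,-r)$ for each pair of opposite steps. The *value* of a flag is
$$d(M_k)+\sum_{j=1}^kw(M_{j-1},r_j).$$
The system requires this value to be at least $1$ if the flag has the sign vector of a point of $V$, and at most $-1$ if it has that of a point of $V^*$.

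**Theorem 1** *There is an absolute constant $C$ such that, for $N\ge 2$ and $V\in U(N,n,H)$, the following are equivalent.*

*(i) $V\in C_2$.*

*(ii) $\mathcal S(V)$ has a solution.*

*(iii) $V$ is classified by a 2-LP whose number $K$ of hidden nodes satisfies*
$$\log K\le C\big(\nu^{N-1}N\log N+N^3\log(\nu H)\big).$$

**Proof** Clearly (iii) implies (i). Assume (i), and take $f$ as in (1) with $f\ge1$ on $V$ and $f\le-1$ on $V^*$. Put
$$d(M)=b+\sum_{\ell_i|_M=0}a_i,\qquad w(M,r)=\sum_{\ell_i|_M=0}a_i\operatorname{sgn}\ell_i(r).$$
For small $\tau>0$, the point $x=r_1+\tau r_2+\dots+\tau^{k-1}r_k$ has the sign vector of the flag, and $f(x)$ equals the value of the flag. Since $f$ is invariant under positive scaling of $E$, (ii) follows.

The step from (ii) to (iii) needs three lemmas. In fixed dimension the system can have order $n^N$ unknowns. The first lemma shows that most of them do not affect the size of a solution.

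**Lemma 1** *If $\mathcal S(V)$ is solvable, it has a solution with all entries at most $R=(4N+12)^{2\nu^{N-1}+2}$ in absolute value.*

For a proper subspace $M$ of $E$, let $\rho_M$ be the distance to $M$. Call $g:E\to\mathbb R$ *odd along $M$* if $g(sx+z)=\operatorname{sgn}(s)g(x)$ for all $s\in\mathbb R$ and $z\in M$. Its *size* is the Lipschitz constant of $\rho_Mg$.

**Lemma 2** *If $\mathcal S(V)$ has a solution bounded by $R$, there is a function $F=\sum_M(g_M+e_M1_M)$, summed over the flats, with $F\ge1$ on $V$ and $F\le-1$ on $V^*$. Here $g_E=0$, every other $g_M$ is odd along $M$ of size at most $RB^{8D}$, and $|e_M|\le RB^D$.*

**Lemma 3** *Let $M$ be a proper subspace of $E$ and $0<\eta<1$. The function $1_M$, and every function odd along $M$ of size at most $1$, is uniformly within $\eta$ of a network sum with $(2D/\eta)^{O(D)}$ nodes. Every function that is odd along $M$ and continuous off $M$ is a uniform limit of network sums.*

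The function $F$ has at most $B$ terms. Approximate each within $1/(2B)$, by Lemma 3 with $\eta^{-1}=2RB^{8D+1}$. The resulting network sum separates $V$, and $\log K=O(D\log R+D^2\log B)$. This is (iii). $\square$

For fixed $N$ the bound reads $K\le2^{O(n^{N-1})}H^{O(1)}$.

### 3.2 A matching lower bound

We build subsets that impose prescribed inequalities on the numbers $d_f(M)$. Local comparisons of weights also underlie the critical cycles of [3], and repeated doubling is a classical way to force large weights in one threshold gate; see [8]. Here we need a local shape that doubles, and a way to turn large weights into many nodes.

Write points of $\mathbb R^N$ as $x=(t,y)$ with $y\in\mathbb R^{N-1}$. Let $e=(1,0)$, and let $e_1,e_2,\dots$ be the unit vectors in the $y$-coordinates. Put
$$Q_p=p+[-\tfrac14,\tfrac14]^N,\qquad \Gamma=\{t>\|y\|_\infty\},\qquad u(x)=t/\|x\|_\infty,\quad u(0)=0.$$
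Let $\mathcal F$ be the vector space of uniform limits of network sums on $\mathbb R^N$.

**Lemma 4** *Let $J\subset\mathbb Z^N$ be finite, $V\subseteq\bigcup_{p\in J}Q_p$ and $G\in\mathcal F$. Suppose that for each $p\in J$ there are a continuous function $c_p$ on $Q_p$ and a number $\gamma_p$ such that $G+c_p+\gamma_pu(\cdot-p)$ separates $V$ on $Q_p\setminus\{p\}$. Then $V\in C_2$.*

A *diagram* consists of finitely many objects of the following kinds.

- *Rails:* lines $\mathbb R\times\{a\}$ with $a\in\mathbb Z^{N-1}$.
- *Carriers:* one for each rail. It is either $\mathbb R^N$ or the plane $\mathbb R\times(a+\mathbb Re_1)$. A planar carrier contains no other rail.
- *Links:* lines through integer points with direction in $\{0,\pm1\}^N$, not parallel to $e$ and not contained in a planar carrier.
- *Junctions:* integer points, each on at most one link.

The *members* of the diagram are its rails, carriers and links, and $\mathbb R^N$. A member that meets $Q_p$, $p\in\mathbb Z^N$, passes through $p$. Hence, if $p$ is a junction, every $x\in Q_p\setminus\{p\}$ lies in a smallest member $M(x)$.

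Let $d$ assign numbers to the members, with $d(\mathbb R^N)=0$. Define $G_d$ as the sum of $d(M)1_M$ over links and planar carriers, plus the sum of $(d(A)-d(P))1_A$ over rails $A$ with carrier $P$. Then $G_d\in\mathcal F$ by Lemma 3, and $G_d(x)=d(M(x))$ on $Q_p\setminus\{p\}$ for every junction $p$.

At a junction $p$ we may place a *piece* $X_p\subseteq Q_p\setminus\{p\}$ of one of three types.

- *Comparison.* Each member through $p$ is declared high or low, with $\mathbb R^N$ low, and $X_p=\{x: M(x)\text{ is high}\}$. The inequalities of the piece are $d(M)>d(M')$ for all high $M$ and low $M'$.
- *Mean of sign $+1$.* Here $p$ lies on a rail $A$ with carrier $P$, and on a link $L$ along which $t$ is constant. The piece is the part of $A\cup(P\cap(p+\Gamma))$ in $Q_p\setminus\{p\}$. Its inequality is $2d(L)<d(A)+d(P)$, and its *side condition* is $d(A)>d(P)$.
- *Mean of sign $-1$.* The data are the same, with $P$ planar. The piece is the part of $L\cup\big(P\setminus(A\cup(p-\Gamma))\big)$ in $Q_p\setminus\{p\}$. The inequality and the side condition are both reversed.

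Finally, put $\psi(x)=\sum_{j,\pm}\operatorname{sgn}(t\pm y_j)$ and $\Psi(x)=\sum_{s=-k}^k\psi(x-se)$. We take $k$ so large that $\Psi-\psi(\cdot-p)$ is constant on $Q_p$ for every junction $p$.

**Lemma 5** *(a) If a network sum $f$ separates a piece $X_p$ on $Q_p\setminus\{p\}$, then $d_f$ satisfies the inequalities of the piece.*

*(b) Let $d$ be positive except that $d(\mathbb R^N)=0$, and let it satisfy the inequalities and any side condition of the piece. Then for all large $\omega$ there are numbers $c,\gamma$ such that $\Psi+\omega G_d+c+\gamma u(\cdot-p)$ separates $X_p$ on $Q_p\setminus\{p\}$. For a comparison, $\Psi$ may be replaced by any bounded function.*

The next lemma gives short descriptions of large diagrams. A *face* of a discrete cube is obtained by fixing some coordinates.

**Lemma 6** *Suppose that the junctions with $t=s$ are the points $(s,a)$, where $a$ ranges over one or two disjoint faces of $\{h,h+1\}^{N-1}$, and that the pieces over each face are translates of one another. Then the complement of these pieces in the slab $|t-s|\le\frac14$ is a union of $N^{O(1)}$ pseudo-polyhedra with $O(N)$ inequalities each, which can be listed in polynomial time.*

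**Theorem 2** *For all $N\ge3$ and $m\ge2$ there is a bounded set $V\in C_2\cap U(N,O(N^3m),O(N^2m))$ such that every 2-LP classifying $V$ has at least*
$$2^{\,m^{N-1}-2}$$
*hidden nodes. For $m=2$, the set can be chosen so that a three-layered perceptron with $N^{O(1)}$ nodes classifies it.*

**Proof** *Construction.* Let $T=m^{N-1}$. We list $\{1,\dots,m\}^{N-1}$ as $a_1,\dots,a_T$, with $a_T=(1,\dots,1)$ and $\|a_{j+1}-a_j\|_\infty=1$. For $j<T$ we choose integers $m<t_j=O(N^2m)$ such that the lines $L_j$ through $p_j=(t_j,a_j)$ and $q_j=(t_j,a_{j+1})$ are pairwise disjoint. This can be done as follows.

- For $m\ge3$, follow a Hamiltonian path of the grid. If step $j$ changes coordinate $k_j$, put $t_j=m+N(\|a_j\|_1+\|a_{j+1}\|_1)+k_j$. Then $t_j$ determines $k_j$ and the sum of norms. Two lines with the same $t_j$ are therefore parallel, and they are distinct because that sum locates the step on its line.
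- For $m=2$, use decreasing lexicographic order, and let $t_j$ be $2$ plus the number of changed coordinates. Two steps with the same $t_j$ differ in a coordinate that neither changes.

The rails are $A_j=\mathbb R\times\{a_j\}$, all with carrier $\mathbb R^N$. The links are $L_1,\dots,L_{T-1}$ and $L_T=\mathbb R(1,\dots,1)$. The junctions are the points $p_j,q_j$ with $1\le j<T$, the points $q_0=(0,a_1)$ and $p_T=(1,a_T)$, and the origin. Let $V$ be the union of:

- a comparison at $q_0$ with only $A_1$ high;
- a comparison at $p_j$ with only $L_j$ high, for $1\le j\le T$;
- a mean of sign $+1$ at $q_j$, for $1\le j<T$;
- the frame $W=Q_0\cap\{0<t<\frac1{16},\ \|y\|_\infty>\frac18\}$ around the origin.

The hyperplanes needed have the forms $t=s$, $y_i=s$ and $t\pm y_i=s$, with $O(N^2m)$ values of $s\in\frac1{16}\mathbb Z$ each, of size $O(N^2m)$. For $m=2$ there are also $O(N^2)$ hyperplanes $y_i\pm y_k=s$. This gives the stated parameters.

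For $m=2$, apply Lemma 6 to each of the $O(N)$ slabs containing junctions, and note that $W^*$ is a union of $O(N)$ pseudo-polyhedra. It follows that $V^*$ is a union of $N^{O(1)}$ pseudo-polyhedra with $O(N)$ inequalities each. One node per inequality, one per pseudo-polyhedron and an output node then classify $V$.

*Membership in $C_2$.* The numbers $d(A_j)=5^j$ and $d(L_j)=2\cdot5^j$ satisfy all inequalities and side conditions. The network sum
$$\chi=N\big(1[0<t<\tfrac1{16}]-1\big)+\#\{i:|y_i|>\tfrac18\}-\tfrac12$$
is at least $\frac12$ on $W$ and at most $-\frac12$ on the rest of the box around the origin. It is constant on every other junction box except that of the comparison $q_0$.

Take $G=\Psi+8N\chi+\omega G_d$ with $\omega$ large. Lemma 5(b) gives the hypothesis of Lemma 4 at all junctions but the origin. On the box around the origin, $\psi+8N\chi$ separates $W$, because $|\psi|\le2N-2$. The remaining term there is $\omega d(L_T)1_{L_T}$, up to a constant. Since $L_T$ misses $\overline W$, we can subtract a non-negative continuous function that is $0$ on $\overline W$ and $\omega d(L_T)$ on $L_T$. Lemma 4 now yields $V\in C_2$.

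*The number of nodes.* Let $f$ separate $V$ with $K$ nodes. Let $Z=\{t=0\}$, and call $z\in Z$ generic if every $\ell_i$ that vanishes at $z$ vanishes on $Z$. There is a number $w$ such that, for generic $z$ and small $\tau>0$,
$$f(z\pm\tau e)=c_f(z)\pm w.$$
On the ring $Y=Z\cap\{\frac18<\|y\|_\infty<\frac14\}$, the point $z+\tau e$ lies in $V$ and $z-\tau e$ does not. Hence
$$|c_f(z)|<w\quad\text{for generic }z\in Y.\tag{3}$$

For generic $z\ne q_0$ near $q_0$ we have $z+\tau e\notin V$, so $c_f(z)<-w$. Averaging over two such points symmetric about $q_0$ gives $c_f(q_0)<-w$. By (2), $d_f(A_1)>w$. Lemma 5(a) gives $d_f(L_j)>d_f(A_j)$ and $d_f(A_{j+1})>2d_f(L_j)$, and therefore
$$d_f(L_T)>2^{T-1}w.$$
Near the origin $L_T$ misses $V$, so (2) gives $c_f(0)<-2^{T-1}w$. By averaging again, some generic $z_0\in Z$ near the origin has $c_f(z_0)<-2^{T-1}w$.

On $Z$, write $c_f=b'+\sum_kb_k\operatorname{sgn}\ell'_k$, with at most $K$ terms whose zero sets are distinct hyperplanes of $Z$. Fix a generic $z_1\in Y$. Any of these hyperplanes that separates $z_0$ from $z_1$ meets the cube $\|y\|_\infty<\frac14$. It has dimension $N-2\ge1$, so it also meets $Y$. Comparing generic points of $Y$ on its two sides, we obtain $|b_k|<w$ from (3). Thus
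$$(2^{T-1}-1)w<c_f(z_1)-c_f(z_0)<2Kw,$$
and $K\ge2^{T-2}$. $\square$

Taking $m$ proportional to $n/N^3$ and using Theorem 1 gives the following.

**Corollary 1** *Fix $N\ge3$. For $n\to\infty$ and $n\le H\le2^{n^{N-1}}$, the largest number of hidden nodes needed by a member of $C_2\cap U(N,n,H)$ is $2^{\Theta(n^{N-1})}$.*

### 3.3 Recognizing the classifiable subsets

**Theorem 3** *Given $N$ and a list of pseudo-polyhedra in $\mathbb R^N$ with integer coefficients, it is EXPTIME-complete to decide whether their union belongs to $C_2$.*

**Proof** There are at most $D(2\nu^D)^D$ flags. So $\mathcal S(V)$ can be written down and solved by linear programming in exponential time, and Theorem 1 gives membership in EXPTIME.

For hardness we use Proposition 3. We simulate the two kinds of branching by minima and averages, an idea familiar from Markov decision processes [12].

*The machine.* Fix an alternating polynomial-space machine with a binary tape, and an input. We may assume that every configuration $z$ is accepting, existential or universal, and that in the last two cases it has successors $z',z''$. Rejection is an existential loop. By inserting idle steps, we may assume that successors of universal configurations are not universal. The *accepted* configurations form the least set that contains the accepting ones, each existential one with a successor in the set, and each universal one with both successors in it.

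Encode state, head position and tape as $z\in\{0,1\}^l$, treating invalid codes as accepting. Let $z_*$ be the initial configuration. Fixing the state, the head position and the scanned bit splits the cube into polynomially many faces. On each face the successor maps are translations that change only fixed bits.

*A system of inequalities.* Take a pair of unknowns $(\alpha_z^k,\beta_z^k)$ for every $z$ and $k=1,\dots,4$, and one more pair $(\alpha^0,\beta^0)$. Let $\mu_z^k$ and $\mu^0$ be the averages of the pairs, and write $x_z=\alpha_z^4$. The subscript $0$ denotes the zero string. Consider the system
$$\begin{aligned}
&\alpha^1_{\bar z}<\alpha^1_z,\quad\beta^2_{\bar z}<\beta^2_z&&\text{if $\bar z$ is $z$ with one $0$ changed to $1$},\\
&\beta^1_z<x_{z'},\quad\alpha^2_z<x_{z''},\quad\alpha^3_z<\mu^1_z,\quad\beta^3_z<\mu^2_z,\quad x_z<\mu^3_z&&\text{if $z$ is existential},\\
&x_z<x_{z'},\quad x_z<x_{z''}&&\text{if $z$ is universal},\\
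&\alpha^1_0<\beta^0,\quad\beta^2_0<\alpha^0,\quad\mu^0<x_{z_*}.
\end{aligned}\tag{4}$$

**Lemma 7** *If (4) is solvable, then $z_*$ is accepted. If $z_*$ is accepted, then (4) has a positive solution with $\alpha^0<\beta^0$ and $\alpha_z^k>\beta_z^k$ for all $z$ and $k=1,\dots,4$.*

*The diagram.* Let $N=l+5$. Give the pair with indices $k,z$ the address $a=(0,k,z)\in\{0,1\}^{N-1}$, with $k$ written in three bits. The extra pair has address $0$. Each pair gets the rail at $a$, which represents $\alpha$, and its planar carrier, which represents $\beta$. The *terminal* of $\alpha$ and of $\mu$ is $a$, and that of $\beta$ is $a+e_1$.

Every inequality $\xi<\zeta$ in (4) involves two different pairs. The inequalities fall into polynomially many families. In each family the terminal of $\xi$ runs over a face, and that of $\zeta$ is obtained by adding a fixed non-zero vector supported on the fixed coordinates.

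Give each family its own integer value of $t$. In that hyperplane, join the two terminals of each inequality by a link $L$, and make them junctions. The two faces of a family are disjoint, and a line contains at most two vertices of a cube. So each junction lies on exactly one link. Place pieces as follows.

- At the terminal of $\xi$, use a mean of sign $-1$ if $\xi=\mu^0$. Otherwise use a comparison with only $L$ high.
- At the terminal of $\zeta$, use a mean of sign $+1$ if $\zeta$ is an average. Otherwise use a comparison in which only the member representing $\zeta$ is high, except that for $\zeta=\alpha^0$ its carrier is high too.

Let $V$ be the union of the pieces. If a network sum $f$ separates $V$, Lemma 5(a) gives $\xi<d_f(L)<\zeta$ for every inequality, with the unknowns evaluated by $d_f$. So (4) is solvable and $z_*$ is accepted.

Conversely, let $z_*$ be accepted. Take the solution from Lemma 7 and put $d(L)=(\xi+\zeta)/2$. All inequalities and side conditions of the pieces hold, so $V\in C_2$ by Lemmas 5(b) and 4.

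By Lemma 6, we can list $V^*$ as a union of pseudo-polyhedra in polynomial time. Since $V^*\in C_2$ if and only if $V\in C_2$, the reduction is complete. $\square$

### 3.4 The decomposition algorithm

To test their sufficient condition, the authors of [17] use the algorithm DECAL-1. It starts with $T_0=V$, computes
$$V_{l+1}=\overline{\operatorname{conv}}(T_l),\qquad T_{l+1}=V_{l+1}\setminus T_l,$$
and stops when $T_l=\emptyset$. For $V\in U$ they show that the $V_l$ are decreasing polyhedra, and that $T_l$ is $V_l\cap V$ for even $l$ and $V_l\cap V^*$ for odd $l$; see Theorems 5 and 6 of [17] and their proofs. They also show that the algorithm runs forever once $V_{l+1}=V_l$. The converse is their Conjecture 1.

**Theorem 4** *If DECAL-1 does not terminate on $V\in U$, then $V_{l+1}=V_l$ for some $l\ge1$.*

**Proof** Define $E$ and $\sigma$ as in Section 3.1, now allowing real coefficients. Let $\hat V_l$ and $\hat T_l$ be the closures of the cones over $V_l$ and $T_l$. The set $\hat T_l$ is a finite union of polyhedral cones, so $\hat V_{l+1}=\operatorname{conv}\hat T_l$.

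A point $q\in\hat V_l$ lies in $\hat T_l$ if and only if, for some $x\in T_l$, the vector $\sigma(x)$ agrees with all non-zero entries of $\sigma(q)$. Necessity follows from continuity. For sufficiency, note that $q+\tau x$ lies in $\hat V_l$ and has sign vector $\sigma(x)$ for all $\tau>0$. Thus, within $\hat V_l$, membership in $\hat T_l$ depends only on the sign vector.

Suppose that the $V_l$ decrease strictly forever. For large $l$ the cones $\hat V_l$ have a common lineality space $\Lambda$. For each such $l$, some face of $\hat V_l$ of dimension $\dim\Lambda+1$ is not contained in $\hat V_{l+1}$. Let $\Phi_l$ be this face with $\Lambda$ removed. It misses $\hat V_{l+1}$, and hence $\hat T_l$. There are finitely many sets of sign vectors, so $\sigma(\Phi_l)=\sigma(\Phi_k)$ for some $l<k$ of equal parity. By the preceding paragraph, $\Phi_k$ misses $\hat T_l$.

Take $q\in\Phi_k$ and an open neighbourhood $O$ of $q$ that misses $\hat T_l$. The points of $\hat V_{k-1}\cap O$ with $x_0>0$ lie in $\hat V_l\setminus\hat T_l$. By parity they lie in $\hat T_{k-1}\subseteq\hat V_k$. They are dense in $\hat V_{k-1}\cap O$, so $\hat V_{k-1}$ and $\hat V_k$ coincide on $O$. Therefore $\Phi_k\cup\Lambda$ is also a face of $\hat V_{k-1}=\operatorname{conv}\hat T_{k-2}$. It follows that $\Phi_k$ meets $\hat T_{k-2}\subseteq\hat T_l$, a contradiction. $\square$

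## 4 Discussion and concluding remarks

The existence of an exact 2-LP says little about its usefulness. Already in $\mathbb R^3$ the smallest one can have $2^{\Theta(n^2)}$ nodes, while three layers need $O(n^3)$. In dimension $N$, removing a layer from a network of polynomial size can be possible and yet require $2^{2^{N-1}-2}$ nodes.

Theorem 3 also limits how the gap between the two conditions of [17] can be closed. By the time hierarchy theorem [13], no necessary and sufficient condition can be checked in polynomial time when $N$ is part of the input. Unless NP equals EXPTIME, no family of short, efficiently checkable obstructions is complete.

Several questions remain. For $N=2$, Theorem 1 gives $2^{O(n)}H^{O(1)}$ nodes, but our lower bound does not apply, because the ring $Y$ needs two dimensions. We do not claim that the dependence on $H$ is optimal. Finally, our constructions use lower-dimensional pieces, which the model of [17] allows, and we have not determined the worst case when null sets are ignored.

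## Appendix

**Proof of Lemma 1** Write each inequality as a linear form being at least $1$. It has at most $N+2$ terms, with coefficients $\pm1$. Divide the unknowns into three groups:

- I: $d(M)$ and $w(M,r)$ with $\dim M=1$;
- II: $w(\{0\},r)$;
- III: $d(M)$ and $w(M,r)$ with $\dim M\ge2$.

The unknown $d(\{0\})$ does not occur, and we set it to $0$. A flat of dimension at least $2$, or a pair $M\subset M+\mathbb Rr$ of such flats, is specified by a list of at most $N-1$ forms. So group III has $v\le2\nu^{N-1}$ members.

Each inequality contains exactly one unknown of group I. That unknown determines $M_1$, and hence the single unknown of group II in the inequality. Fourier–Motzkin elimination of group I therefore produces sums of two inequalities, each containing at most one unknown of group II, with coefficient $\pm2$. Eliminating group II next leaves sums of at most four original inequalities.

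The remaining system is integral, and each row, including its right-hand side, has $1$-norm at most $4N+12$. By Cramer's rule on a minimal face, it has a solution bounded by $(4N+12)^v$. Now restore group II and then group I. Give each unknown an endpoint of its feasible interval, or $0$ if it is unconstrained. Each of the two rounds multiplies the bound by at most $4N+12$. $\square$

**Proof of Lemma 2** *A partition of unity.* For a flat $M\ne E$, let $I(M)$ index the forms vanishing on $M$. For a step $r$ from $M$, put
$$\varphi_{M,r}(x)=\max\Big(0,\ \min_{i\in I(M),\ \lambda_i(r)\ne0}\operatorname{sgn}(\lambda_i(r))\,\lambda_i(x)\Big),\qquad\Phi_M=\sum_r\varphi_{M,r}.$$
Each $\varphi_{M,r}$ is $B$-Lipschitz, positively homogeneous and invariant under $M$, and $\varphi_{M,-r}(-x)=\varphi_{M,r}(x)$. We claim that
$$\rho_M\le B\,\Phi_M.\tag{5}$$

Given $x$, consider the cone of all $z$ with $\operatorname{sgn}\lambda_i(z)\in\{0,\operatorname{sgn}\lambda_i(x)\}$ for $i\in I(M)$. Its lineality space is $M$, and its extreme rays modulo $M$ are steps. Thus $x\equiv\sum s_rr$ modulo $M$, with $s_r\ge0$ and steps $r$ in the cone. By Cramer's rule we can represent these steps by integer vectors of length at most $(DH)^D\le B$. For $i\in I(M)$ there is no cancellation in $\lambda_i(x)=\sum s_r\lambda_i(r)$, so $\varphi_{M,r}(x)\ge s_r$. This proves (5).

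*The function $F$.* Put $\pi_{M,r}=\varphi_{M,r}/\Phi_M$ off $M$. By downward induction, define $F_M=0$ on $M$ and
$$F_M=\sum_r\pi_{M,r}\big(w(M,r)+F_{M+\mathbb Rr}\big)\quad\text{off }M.$$
For $M\ne E$, the function $F_M$ is odd along $M$. Let $[x]$ be the smallest flat containing $x$, and put $F(x)=F_{\{0\}}(x)+d([x])$.

Unfolding the recursion expresses $F_{\{0\}}(x)$, for $x\ne0$, as a convex combination of sums $\sum_jw(M_{j-1},r_j)$. The flags that occur satisfy $x\in M_k$ and $\varphi_{M_{j-1},r_j}(x)>0$ for all $j$. Consider such a flag. If $\lambda_i$ vanishes on $M_k$, then $\lambda_i(x)=0$. Otherwise, let $j$ be the first index with $\lambda_i(r_j)\ne0$. Then $i\in I(M_{j-1})$, so $\lambda_i(x)$ has the sign of $\lambda_i(r_j)$. Hence the flag has sign vector $\sigma(x)$, and $M_k=[x]$. So $F(x)$ is a convex combination of values of flags with sign vector $\sigma(x)$, which gives the required inequalities.

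*The decomposition.* Define $g_M$ and $e_M$ by downward induction from
$$F_M=\sum_{M'\supseteq M}g_{M'},\qquad d(M)=\sum_{M'\supseteq M}e_{M'}.$$
Then $F=\sum_M(g_M+e_M1_M)$, the $g_M$ are odd along $M$, and $|e_M|\le RB^{\operatorname{codim}M}$. Substituting into the recursion and using $\sum_r\pi_{M,r}=1$, we find
$$\Phi_Mg_M=\sum_r\varphi_{M,r}\,w(M,r)-\sum_{M'\supsetneq M}\ \sum_{r\notin M'}\varphi_{M,r}\,g_{M'}.\tag{6}$$

*The sizes.* Let $\alpha,\beta,\delta$ be Lipschitz functions with $\delta\ge0$, $|\alpha|\le a\delta$ and $|\beta|\le b\delta$. The function $\alpha\beta/\delta$, extended by $0$ where $\delta=0$, is continuous. Differentiating along lines gives
$$\operatorname{Lip}(\alpha\beta/\delta)\le b\operatorname{Lip}\alpha+a\operatorname{Lip}\beta+ab\operatorname{Lip}\delta.\tag{7}$$

Suppose that all $g_{M'}$ with $M'\supsetneq M$ have size at most $S$, where $S\ge R$. If $r\notin M'$, some $i\in I(M')$ has $\lambda_i(r)\neq0$. So $\varphi_{M,r}$ vanishes on $M'$, and $\varphi_{M,r}\le B\rho_{M'}$. Applying (7) to $\varphi_{M,r}$, $\rho_{M'}g_{M'}$ and $\rho_{M'}$ gives $\operatorname{Lip}(\varphi_{M,r}g_{M'})\le3BS$.

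By (6), $\operatorname{Lip}(\Phi_Mg_M)\le4B^3S$. This function vanishes on $M$, so $|\Phi_Mg_M|\le4B^4S\,\Phi_M$ by (5). Apply (7) to $\rho_M$, $\Phi_Mg_M$ and $\Phi_M$, using $\operatorname{Lip}\Phi_M\le B^2$. It follows that $g_M$ has size at most $12B^7S\le B^8S$. Induction on the codimension completes the proof. $\square$

**Proof of Lemma 3** Let $k=\operatorname{codim}M$. Choose $\lceil D/\eta\rceil$ forms $\ell$ vanishing on $M$, any $k$ of them independent. A point outside $M$ is a zero of fewer than $k$ of them. So the average of $\Theta(\ell)+\Theta(-\ell)-1$ is within $\eta$ of $1_M$.

For odd functions we use a standard method: an integral representation by spherical harmonics, as in [1], followed by sampling, as in [2]. It suffices to work on the unit sphere of $M^\perp\cong\mathbb R^k$ and to approximate by combinations of the functions $\operatorname{sgn}(a\cdot x)$, each of which costs two nodes. The case $k=1$ is trivial.

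Let $g$ have size at most $1$, and let $q=\lceil4k/\eta^2\rceil$. The Bernstein polynomial of $\rho_Mg$ on $[-1,1]^k$, of degree $q$ in each variable, has error at most $\sqrt{k/q}\le\eta/2$. The same holds for its odd part $\Pi$.

On the sphere, $|\Pi|\le2$ and $\Pi=\sum Y_j$, with harmonics of odd degrees $j\le kq$. Proposition 1 gives
$$|\theta_j|\ge k^{-1}\binom{k+j}{k}^{-1}\ge k^{-1}(j+1)^{-k}.$$
Hence $h=\sum Y_j/\theta_j$ satisfies
$$\Pi(x)=\int\operatorname{sgn}(a\cdot x)h(a)\,da,\qquad\|h\|_1\le\|h\|_2\le A:=2k(kq+1)^k.$$
Apply Proposition 2, with accuracy $\eta/(4A)$, to the normalized positive and negative parts of $h$. This replaces the integral by $(2D/\eta)^{O(D)}$ terms, with error at most $\eta/2$ at every point.

If $g$ is only continuous on the sphere, obtain $\Pi$ from the Weierstrass theorem and argue in the same way. $\square$

**Proof of Lemma 4** By Lemma 3, $\mathcal F$ contains $1_{\{p\}}$ and $u(\cdot-p)$, since the latter extends to a function odd along $\mathbb R(1,p)$. It also contains every continuous function of compact support, which extends to a function odd along $\{0\}$ and vanishing on $x_0=0$.

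Choose an integer $k$ with $J\subseteq[-k,k]^N$. The function $G'=G+\sum_{p\in J}\gamma_pu(\cdot-p)$ is bounded. The boxes are disjoint, so there is a continuous $h$ of compact support such that

- $h=c_p-\sum_{q\in J\setminus\{p\}}\gamma_qu(\cdot-q)$ on $Q_p$ for $p\in J$;
- $h=-1-\sup|G'|$ on $Q_p$ for the other integer points $p\in[-k,k]^N$.

After adding suitable multiples of the $1_{\{p\}}$, the function $G'+h$ separates $V$ on the union of all these boxes. The number of coordinates of $x$ lying outside $\bigcup_{s=-k}^k[s-\frac14,s+\frac14]$ is a network sum. It is $0$ on the boxes and at least $1$ elsewhere. Subtracting a large multiple of it gives a member of $\mathcal F$ that separates $V$ on $\mathbb R^N$. Any sufficiently close network sum does the same. $\square$

**Proof of Lemma 5** (a) For a comparison, (2) shows that $c_f(p)+d_f(M)$ is positive for high $M$ and negative for low $M$.

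Consider a mean of sign $\varepsilon$, and put $o=\sum_{\ell_i(p)=0}a_i\operatorname{sgn}\ell_i(p+e)$. Let $z\in P-p$ be generic and $\tau>0$ small. The function $\varepsilon f$ is positive at both points $p+\varepsilon\tau e\pm\tau^2z$, and the average of $f$ over them is $c_f(p)+\varepsilon o+d_f(P)$. It is also positive at $p-\varepsilon\tau e$, where $f=c_f(p)-\varepsilon o+d_f(A)$. Adding, we get
$$\varepsilon\big(2c_f(p)+d_f(A)+d_f(P)\big)>0.$$
By (2), $\varepsilon(c_f(p)+d_f(L))<0$, and the inequality follows.

(b) For a comparison, take $\gamma=0$ and $c=-\omega s$, with $s$ strictly between the low and the high values of $d$.

For a mean of sign $\varepsilon$, the hypotheses allow us to choose $\kappa>0$ with
$$\varepsilon\big(d(L)-d(P)\big)<\kappa<\tfrac\varepsilon2\big(d(A)-d(P)\big).$$
Translate $p$ to the origin and consider
$$F=\psi-\varepsilon(2N-\tfrac52)+\omega\beta,\qquad\beta(x)=d(M(x))-d(P)+\kappa\big(u(x)-\varepsilon\big).$$
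This function has the required form. Note that $\varepsilon\psi=2N-2$ and $u=\varepsilon$ on $\varepsilon\Gamma$, that $\varepsilon\psi\le2N-3$ elsewhere, and that $-2\le\varepsilon(u-\varepsilon)\le0$. There are four cases.

- If $M(x)=P$, then $\varepsilon F=\frac12$ for $x\in\varepsilon\Gamma$, and $\varepsilon F\le-\frac12$ otherwise.
- If $M(x)=A$, then $\varepsilon\beta\ge\varepsilon(d(A)-d(P))-2\kappa>0$.
- If $M(x)=L$, then $u(x)=0$ and $\varepsilon\beta=\varepsilon(d(L)-d(P))-\kappa<0$.
- If $M(x)=\mathbb R^N\ne P$, then $\beta\le-d(P)<0$ for $\varepsilon=1$, and $\beta\le2\kappa-d(P)<-d(A)<0$ for $\varepsilon=-1$.

For large $\omega$, the function $F$ therefore separates the piece. $\square$

**Proof of Lemma 6** Within its box, every piece is a union of at most two sets from this list: a punctured link, a punctured rail, a translate of $\Gamma$, and the part of the piece in a planar carrier. Each of these is defined by a conjunction of $O(N)$ conditions on $x-p$, where a condition involves at most two coordinates and a bounded number of inequalities. So the complement of the piece in its box is a union of $O(N^2)$ sets, each described by a bounded number of inequalities in at most four coordinates.

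A point of the slab lies in no piece exactly in the following cases.

1. Some $y_j$ is at distance more than $\frac14$ from $\{h,h+1\}$.
2. For each face, some fixed coordinate is at distance more than $\frac14$ from its prescribed value.
3. For one of the faces, all fixed coordinates are within $\frac14$ of their values, and one of the above $O(N^2)$ descriptions holds for $x-p$. Here only the at most four coordinates of $p$ that it involves are specified, and the corresponding coordinates of $x$ are required to be within $\frac14$ of them.

In the third case there are at most $16$ choices for those coordinates of $p$. Each case is thus an explicit union of $N^{O(1)}$ pseudo-polyhedra with $O(N)$ inequalities. $\square$

**Proof of Lemma 7** System (4) is invariant under adding a constant to all unknowns. Given a solution, normalize it so that $\alpha_0^1+\beta_0^2=0$. The last line gives $x_{z_*}>0$. The first gives $\alpha^1_z+\beta^2_z\le0$, and the second then gives
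$$x_z<\tfrac14(x_{z'}+x_{z''})\quad\text{for existential }z.\tag{8}$$
Suppose that $z_*$ is not accepted, and let $z$ maximize $x_z$ among the configurations that are not accepted. Then $x_z>0$. If $z$ is existential, neither successor is accepted, and (8) gives $x_z<x_z/2$. If $z$ is universal, some successor is not accepted, and it has a larger value. Both are impossible.

Conversely, let $z_*$ be accepted. Put $v_z=4^{-h}$ if $z$ enters the accepted set at stage $h\ge0$ of its inductive construction, and $v_z=0$ if it never does. Then $v_z\le\frac14(v_{z'}+v_{z''})$ for existential $z$, and $v_z\le\min(v_{z'},v_{z''})$ for universal $z$. Put $x_z=v_z-3\eta$ for universal $z$ and $x_z=v_z-2\eta$ otherwise. For small $\eta>0$ we have $|x_z|\le1$ and $x_{z_*}>0$, and both (8) and the third line of (4) hold.

Put $\alpha_z^1=\beta^0=2$ and $\beta_z^2=\alpha^0=-2$. For existential $z$, put
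$$\beta_z^1=x_{z'},\qquad\alpha_z^2=x_{z''},\qquad\alpha_z^3=\mu_z^1,\qquad\beta_z^3=\mu_z^2.$$
These pairs are strictly ordered as required, and the unknowns not occurring in (4) can be chosen so that all pairs are. Every inequality of (4) now holds strictly or with equality.

To remove the equalities, take a small $\delta>0$. Lower $\alpha_z^1$ and $\beta_z^2$ by $\delta$ times the number of ones in $z$. Lower $\beta_z^1$ and $\alpha_z^2$ by $\delta$, and $\alpha_z^3$ and $\beta_z^3$ by $(l+2)\delta$. Raise $\alpha^0$ and $\beta^0$ by $\delta$. Finally, add a constant to make all unknowns positive. $\square$
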